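# Competing against a chain of linear smoothers: the symmetrization decides

Claude

*Autonomous unpublished manuscript*

**Abstract.** To aggregate nearest neighbor filters, Dalalyan and Salmon attach to each smoothing matrix $A$ its symmetrization $\tilde A=A+A^\top-A^\top A$. We ask what the *order* between these matrices says about the price of aggregation. For arbitrary smoothers and Gaussian noise with known invertible covariance, we prove a sharp oracle inequality in which the cardinality of the family is replaced by its width, the largest number of pairwise incomparable symmetrizations. A chain of any length can therefore be tuned at a constant price. This removes the symmetry and commutativity assumptions from a theorem of Bellec and Yang, and covers the number of steps of every linear algorithm with nonincreasing residuals. Two lower bounds delimit the result. If the matrices $(I-\tilde A)^{p/2}$ form a chain, a constant price is guaranteed exactly when $p\ge2$. At $p=2$, the worst-case price of averaging the original smoothers with data-driven weights is of order $\log n$, so the optimal procedure has to leave their convex hull.

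**Keywords:** aggregation, oracle inequalities, ordered smoothers, boosting

## 1 Introduction

Many tuning parameters have an evident direction: as one of them increases, the fit moves closer to the data. The number of steps in boosting or backfitting is an example. One expects such a parameter to be easier to choose than an element of an unstructured list. This paper determines which meaning of "closer to the data" makes that expectation correct.

Suppose that we observe $Y=f+\xi\in\mathbb R^n$, with noise level $\sigma^2$, and wish to do as well as the best of the linear smoothers $A_\lambda Y$. For a list of $M$ smoothers, the price in unnormalized squared risk is of order $\sigma^2\log M$. This was proved for projections in [12], for commuting matrices in [9], and for matrices of bounded norm in [1]. See [14] for a recent account and for convex and linear aggregation.

Much more is known about Kneip's ordered smoothers [11]. These are symmetric matrices with spectrum in $[0,1]$ that commute and are totally ordered. Exponential weighting tunes them at a price logarithmic in the oracle risk [5], and Bellec and Yang [2] reduced the price to $O(\sigma^2)$ under white noise. Their proof uses the common eigenbasis, and to our knowledge it is the closest result to ours. The hypothesis is fragile: alternating between two least squares fits already produces matrices that are neither symmetric nor commuting.

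Our starting point is the device proposed in [8] for non-symmetric smoothers, the symmetrization

$$\tilde A=A+A^\top-A^\top A .$$

It is used there as a new smoother. We use it to compare smoothers. Since

$$\|y-Ay\|^2=y^\top(I-\tilde A)y, \tag{1}$$

the relation $\tilde A\preceq\tilde A'$ says that $A'$ fits every data vector at least as closely as $A$ does. *If the symmetrizations form a chain, is tuning free?*

We obtain three results.

1. The answer is yes. More generally, the price is at most $40\sigma^2(12+\log w)$, where $w$ is the width of the family of symmetrizations. No other condition is placed on the matrices.
2. The symmetrization is critical. Replace $I-\tilde A$ by any smaller positive power of it, and a chain can cost as much as an unstructured list. In particular, deleting commutativity from Kneip's definition makes the theorem of [2] false.
3. No data-driven convex combination of the original smoothers attains the constant price on all chains. This rules out selection, exponential weighting and the $Q$-aggregate used in [2].

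**Outline.** Section 2 fixes the notation and gives examples of chains. Section 3 presents the procedure and its oracle inequality, and Section 4 the lower bounds. Section 5 concludes. The main proofs are in the Appendix.

## 2 Notation and background

We work in the model

$$Y=f+\xi,\qquad \xi\sim\mathcal N_n(0,\Sigma),$$

where $f\in\mathbb R^n$ is arbitrary and $\Sigma$ is known and invertible. We write $\|\cdot\|$ for the Euclidean norm, $|||\cdot|||$ for the spectral norm and $\sigma^2=|||\Sigma|||$. The relation $P\preceq P'$ means that $P'-P$ is positive semidefinite. Functions of symmetric matrices act on their eigenvalues.

### 2.1 Oracle inequalities

The risk of an estimator is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2$. Dividing by $n$ gives the normalization of [8]. For deterministic matrices $\{A_\lambda:\lambda\in\Lambda\}$, the risk of $A_\lambda Y$ is

$$R_\lambda(f)=f^\top(I-\tilde A_\lambda)f+\operatorname{Tr}(A_\lambda\Sigma A_\lambda^\top).$$

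The *price* paid by $\hat f$ is

$$\sup_{f\in\mathbb R^n}\Big\{R(\hat f,f)-\inf_{\lambda\in\Lambda}R_\lambda(f)\Big\}.$$

It is the smallest residual term in an oracle inequality with leading constant one.

### 2.2 The order induced by symmetrization

The *width* $w$ of the family is the largest number of matrices $\tilde A_\lambda$ that are pairwise incomparable for $\preceq$. It never exceeds the cardinality of the family.

For $p>0$, we call the family *$p$-ordered* if the matrices $(I-\tilde A_\lambda)^{p/2}$ are totally ordered. Thus 2-ordered means $w=1$. By the Löwner–Heinz inequality, a $p$-ordered family is $p'$-ordered for all $p'<p$.

For symmetric matrices with $0\preceq A_\lambda\preceq I$, we have $(I-\tilde A_\lambda)^{p/2}=(I-A_\lambda)^p$. In this case 1-ordered means that the $A_\lambda$ themselves form a chain. Kneip's ordered smoothers are $p$-ordered for every $p$.

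### 2.3 Iterative smoothing

Let $\hat f_0$ be a linear smoother and $S_1,S_2,\dots$ deterministic matrices. Consider

$$\hat f_t=\hat f_{t-1}+S_t(Y-\hat f_{t-1}),\qquad |||I-S_t|||\le1. \tag{2}$$

This recursion includes:

1. backfitting by least squares and block coordinate descent, in any prescribed order, where the $S_t$ are orthogonal projections;
2. $L_2$-boosting [4] with kernel ridge smoothers whose kernels and penalties change from step to step;
3. boosting with $S_t=F_t^\top F_t/|||F_t|||^2$, where $F_t$ is a nearest neighbor filter whose metric and number of neighbors change from step to step.

In all three cases, the matrices of the estimators $\hat f_t$ are in general non-symmetric and do not commute.

## 3 Main result

For positive semidefinite $P$ and $P'$, put

$$\psi(P)=\operatorname{Tr}P^{1/2},\qquad h(P,P')=\psi\Big(\frac{P+P'}2\Big)-\frac{\psi(P)+\psi(P')}2 .$$

The function $\psi$ is concave. Let $H_P(\cdot,\cdot)$ be minus its Hessian at $P$. If $P$ is singular, the Hessian is taken among matrices acting on the range of $P$.

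The procedure is given in Figure 1. It first replaces the family by a dictionary of extrapolated matrices, and then solves a convex program.

> **Input:** $Y$ and $\Sigma$, rescaled so that $\sigma=1$, and a finite family $\{A_\lambda\}$ of width $w$.
>
> **Output:** an estimator $\hat f$.
>
> **Strategy:**
>
> 1. Put $Z=\Sigma^{-1}Y$. Partition the distinct matrices $P_\lambda=\Sigma(I-\tilde A_\lambda)\Sigma$ into $w$ chains, as Dilworth's theorem [10] allows.
>
> 2. Cut each chain $P_1\preceq P_2\preceq\cdots$ into consecutive blocks. A block starting at $a$ ends at the last $b$ such that $h(P_a,P_b)<1$.
>
> 3. Within a block, let $z_t=\frac18H_{P_b}(P_t-P_a,P_t-P_a)$. For $j\ge0$, let $t_j$ be the first index $s$ of the block with $\lfloor4^jz_s\rfloor=\lfloor4^jz_t\rfloor$. Form
> $$V_{t,j}=P_a+2^j(P_{t_j}-P_{t_{j-1}}),\qquad j\ge1.$$
> For each block and each $j$, give mass $8^{-j}$ to each distinct matrix $V_{t,j}$. Call the resulting matrices $V_1,\dots,V_J$ and their total masses $\pi_1,\dots,\pi_J$.
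>
> 4. With $C(X)=\|XZ\|^2-2\operatorname{Tr}X$ and $\bar c(P)=Z^\top PZ-2\psi(P)+\frac12\operatorname{Tr}(P-4I)_+$, compute
> $$X_{ij}=\min\Big\{\Big(\frac{V_i+V_j}2\Big)^{1/2},\,2\Big\},\quad c_k=\frac{C(X_{kk})+\bar c(V_k)}2,\quad \ell_{ik}=\frac{h(V_i,V_k)}2+20\log\frac{\pi_k}{\pi_i}.$$
>
> 5. For a probability vector $\omega=(\omega_{ij})$, let $X_\omega=\sum\omega_{ij}X_{ij}$ and
> $$G(\omega,k)=C(X_\omega)-c_k+\sum_{i,j}\omega_{ij}\Big\{\tfrac14\|(X_{ij}-X_{kk})Z\|^2+\ell_{ik}+\ell_{jk}\Big\}.$$
> Let $\hat\omega$ be the minimizer of $\max_kG(\omega,k)$ of least norm. Return $\hat f=Y-X_{\hat\omega}Z$.

**Fig. 1.** Aggregation by extrapolation.

**Theorem 1.** *Let $\{A_\lambda:\lambda\in\Lambda\}$ be any family of real $n\times n$ matrices of finite width $w$. There is an estimator $\hat f$ such that, for every $f\in\mathbb R^n$,*

$$\mathbb E\|\hat f-f\|^2\le\inf_{\lambda\in\Lambda}\mathbb E\|A_\lambda Y-f\|^2+40\,|||\Sigma|||\,(12+\log w).$$

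*For finite $\Lambda$, the estimator of Figure 1 has this property.*

Theorems 3.1 and 4.1 of [2] give this order for a union of $w$ families of ordered smoothers under white noise. Here the matrices need not be symmetric or bounded, and they need not commute with one another or with $\Sigma$. On the other hand, [2] also provides deviation bounds, whereas Theorem 1 concerns the expected loss.

**Proposition 1.** *For every recursion (2), there is an estimator such that, for all $f$,*

$$\mathbb E\|\hat f-f\|^2\le\inf_{t\ge0}\mathbb E\|\hat f_t-f\|^2+480\,|||\Sigma|||.$$

*Proof.* Write $\hat f_t=A_tY$. Then $I-A_t=(I-S_t)(I-A_{t-1})$, so $\|y-A_ty\|$ is nonincreasing in $t$ for every $y$. By (1), the width is one. ∎

*Remark 1.* Several ingredients are borrowed. Improving a smoother by taking the square root of $I-\tilde A$ is due to Cohen [6]. The quadratic term in step 5 comes from $Q$-aggregation [7], and its use against the noise of affine estimators comes from [1]. The min–max form is in the spirit of [3], and localized complexity terms for aggregation appear in [13]. Step 3 adapts the convex hull form of chaining [16]. What makes it work here is that the bias is *linear* in $\tilde A$. Extrapolating the symmetrizations therefore creates no bias on average, however large the signal is.

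*Remark 2.* We do not use the oracle inequality of [8, Theorem 1], restated in [9, Theorem 2], because it needs an additional hypothesis. For a single smoother with $\operatorname{Tr}(\Sigma A)\le\operatorname{Tr}(\Sigma A^\top A)$, it asserts that the risk of $\tilde AY$ is at most that of $AY$.

Take white noise and the 3-nearest neighbor filter on $n\ge5$ equispaced points of a circle, which satisfies this condition. Then $A$ and $\tilde A$ are the convolutions with $(1,1,1)/3$ and $(-1,4,3,4,-1)/9$. At $f=0$ their risks are $27n\sigma^2/81$ and $43n\sigma^2/81$. The proof in [8] requires $\|y-\tilde Ay\|\le\|y-Ay\|$, which holds for all $y$ only if $|||I-A|||\le1$.

The order $\sigma^2\log(Ln)$ announced there for nearest neighbor filters over $L$ metrics is nevertheless attainable. For white noise it follows from [6] and [1]. For general $\Sigma$ it follows from Theorem 1, since $w\le Ln$.

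## 4 Lower bounds

In this section $\Sigma=\sigma^2I$. By Theorem 1, a $p$-ordered family with $p\ge2$ has price at most $480\sigma^2$. Below this exponent, the ordering brings no improvement in the worst-case rate.

**Theorem 2.** *Let $0<p<2$ and $n,M\ge2$. There is a $p$-ordered family of at most $M$ symmetric matrices $0\preceq A_t\preceq I$ for which every estimator pays a price of at least*

$$0.4\,\sigma^2\min\{n-1,\lfloor\log_2M\rfloor\}.$$

This order is exact, by Theorem 1 and because the estimator $Y$ has risk $n\sigma^2$. The family has width at most $M$, so the term $\log w$ in Theorem 1 is also unavoidable for $w\le2^{n-1}$.

Now call an estimator a *convex aggregate* if it has the form $\sum_t\theta_t(Y)A_tY$, where $\theta(Y)$ is a measurable probability vector.

**Theorem 3.** *For all sufficiently large $n$, there is a finite 2-ordered family of symmetric matrices $0\preceq A_t\preceq I$ for which every convex aggregate pays a price of at least $\frac1{12}\sigma^2\log n$.*

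Cohen's improvement leaves these matrices unchanged, so applying it before averaging does not help.

*Remark 3.* The order $\log n$ is exact for convex aggregates of such families. Group the matrices according to $\lfloor\operatorname{Tr}A_t^2\rfloor\in\{0,\dots,n\}$, and keep the one with the largest symmetrization in each group. This raises the oracle risk by at most $\sigma^2$. By [1, Theorem 2.1], a convex aggregate competes with the remaining matrices at a price of at most $60\sigma^2\log(n+1)$.

## 5 Conclusion and outlook

The symmetrization $A+A^\top-A^\top A$ orders linear smoothers, and the width of this order bounds the price of aggregation. Among the orders defined by powers of $I-\tilde A$, it is the weakest that guarantees a constant price for chains. Attaining that price requires going beyond convex combinations of the smoothers.

We have not optimized the constants, and the procedure needs the whole family and the matrix $\Sigma$. We do not know whether it has an analogue for non-Gaussian noise. Another open case is the family of powers $A^t$ of a non-normal contraction, whose symmetrizations need not form a chain.

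## A Proof of Theorem 1

By rescaling, assume $|||\Sigma|||=1$. Fix $f$ and define, for $P\succeq0$,

$$\rho(P)=\operatorname{Tr}\Sigma+\mathbb E[Z^\top PZ]-2\psi(P).$$

With $B=I-A_\lambda$, we have

$$R_\lambda(f)=\mathbb E\|\xi-BY\|^2=\operatorname{Tr}\Sigma+\mathbb E[Z^\top P_\lambda Z]-2\operatorname{Tr}(B\Sigma).$$

The trace of $B\Sigma$ is at most the sum of its singular values, which equals $\psi(P_\lambda)$. Hence

$$\rho(P_\lambda)\le R_\lambda(f). \tag{3}$$

### An exponential moment

Let $W(X)=\xi^\top XZ-\operatorname{Tr}X$. This variable is centered and linear in $X$.

**Lemma 1.** *If $\Delta$ is symmetric and $|||\Delta|||\le2$, then*

$$\mathbb E\exp\Big\{\tfrac1{20}\Big(2W(\Delta)-\tfrac14\|\Delta Z\|^2\Big)\Big\}\le1.$$

*Proof.* Write $\xi=\Sigma^{1/2}g$ with $g$ standard Gaussian, and put $u=\frac1{10}\Sigma^{1/2}\Delta Z$. Then $u$ is affine in $g$, with linear part $D=\frac1{10}\Sigma^{1/2}\Delta\Sigma^{-1/2}$. Since $\|\Delta Z\|^2\ge100\|u\|^2$, the exponent is at most

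$$g^\top u-\operatorname{Tr}D-\tfrac54\|u\|^2.$$

The eigenvalues $d_i$ of $D$ are real and satisfy $|d_i|\le1/5$. In a suitable orthonormal basis $D$ is therefore lower triangular. In that basis $u_i=d_ig_i+b_i$, where $b_i$ depends only on $g_1,\dots,g_{i-1}$.

Integrating successively over $g_n,\dots,g_1$ reduces the claim to the scalar case $u=dg+b$. There,

$$\mathbb E\,e^{gu-d-5u^2/4}=\frac{e^{-d}}{\sqrt{2\pi}}\int e^{-\frac12(g-u)^2-\frac34u^2}\,\mathrm dg\le e^{-d}\Big(1-2d+\tfrac52d^2\Big)^{-1/2},$$

because the exponent is a nonpositive quadratic in $g$ with leading coefficient $-\frac12(1-2d+\frac52d^2)$. To conclude, apply $e^x\le1+x+\frac58x^2$, valid for $|x|\le2/5$, with $x=-2d$. ∎

### An auxiliary oracle inequality

**Lemma 2.** *For any matrices $V_1,\dots,V_J\succeq0$ and any positive masses $\pi_1,\dots,\pi_J$, the estimator in steps 4 and 5 satisfies, for every $k$,*

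$$R(\hat f,f)\le\rho(V_k)+40\log\Big(\frac1{\pi_k}\sum_i\pi_i\,e^{-h(V_i,V_k)/40}\Big).$$

*Proof.* Since $2(x-2)_+\le\frac12(x^2-4)_+$ for $x\ge0$, every $P\succeq0$ satisfies

$$C\big(\min\{P^{1/2},2\}\big)\le\bar c(P)-Z^\top(P-4I)_+Z. \tag{4}$$

The covariance of $Z$ is $\Sigma^{-1}\succeq I$, so the last quadratic form has mean at least $\operatorname{Tr}(P-4I)_+$. It follows that

$$\operatorname{Tr}\Sigma+\mathbb E\,c_k\le\rho(V_k). \tag{5}$$

Write $h_{ij}=h(V_i,V_j)$. By (4) and the convexity of $P\mapsto\operatorname{Tr}(P-4I)_+$,

$$C(X_{ij})\le\tfrac12\bar c(V_i)+\tfrac12\bar c(V_j)-2h_{ij}. \tag{6}$$

We claim that $\max_kG(\hat\omega,k)\le0$ for every value of $Z$. The function $G$ is convex and continuous in $\omega$. By the minimax theorem, it suffices to find, for each probability vector $\theta$, some $\omega$ with $\sum_k\theta_kG(\omega,k)\le0$. Take

$$\omega_{ij}=\tfrac12\theta_i\mathbf 1_{i=j}+\tfrac12\theta_i\theta_j,\qquad\text{and put}\quad\bar h=\sum_{i,j}\theta_i\theta_jh_{ij}.$$

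The variance identity gives

$$C(X_\omega)=\sum_{i,j}\omega_{ij}C(X_{ij})-\frac12\sum_{i,j,i',j'}\omega_{ij}\omega_{i'j'}\|(X_{ij}-X_{i'j'})Z\|^2.$$

In the first sum, apply (6) to the part $\frac12\theta_i\theta_j$ of $\omega_{ij}$. In the second, keep only the terms with $i'=j'=k$ and use $\omega_{kk}\ge\theta_k/2$. We obtain

$$C(X_\omega)\le\sum_k\theta_kc_k-\bar h-\frac14\sum_k\theta_k\sum_{i,j}\omega_{ij}\|(X_{ij}-X_{kk})Z\|^2.$$

Both marginals of $\omega$ equal $\theta$, so $\sum_k\theta_k\sum_{i,j}\omega_{ij}(\ell_{ik}+\ell_{jk})=\bar h$. This proves the claim.

Now fix $k$ and let $\Delta_{ij}=X_{kk}-X_{ij}$, so that $|||\Delta_{ij}|||\le2$. Using $G(\hat\omega,k)\le0$,

$$\begin{aligned}
\|\hat f-f\|^2&=\|\xi\|^2+C(X_{\hat\omega})-2W(X_{\hat\omega})\\
&\le\|\xi\|^2+c_k-2W(X_{kk})+\max_{i,j}\Big\{2W(\Delta_{ij})-\tfrac14\|\Delta_{ij}Z\|^2-\ell_{ik}-\ell_{jk}\Big\}.
\end{aligned}$$

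By Jensen's inequality and Lemma 1, the mean of the maximum is at most

$$20\log\sum_{i,j}e^{-(\ell_{ik}+\ell_{jk})/20}=40\log\sum_ie^{-\ell_{ik}/20}.$$

Together with (5), this gives the result. ∎

### The geometry of a chain

We use one published fact about $h$: *its square root is a metric on the positive definite matrices* [15, Corollary 3.3 with $\alpha=1/2$]. By continuity, the triangle inequality extends to semidefinite matrices.

The representation $\psi(P)=\frac1{2\pi}\int_0^\infty\log\det(I+P/s)\,s^{-1/2}\,\mathrm ds$ gives, for $P\succ0$,

$$H_P(D,D')=\frac1{2\pi}\int_0^\infty\operatorname{Tr}\big[(P+sI)^{-1}D(P+sI)^{-1}D'\big]\,s^{-1/2}\,\mathrm ds.$$

Thus $H_P$ is an inner product on symmetric matrices, $H_P(D,D)$ is nonincreasing in $P$, and $H_P(D,D')\ge0$ when $D,D'\succeq0$. Integrating the last property and using continuity yields

$$\psi(P+D)+\psi(P+D')\ge\psi(P+D+D')+\psi(P)\qquad(P,D,D'\succeq0). \tag{7}$$

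For $0\preceq Q_0\preceq Q_1\preceq Q_2$, take $P=\frac12(Q_0+Q_1)$, $D=\frac12(Q_2-Q_1)$ and $D'=\frac12(Q_1-Q_0)$. Then (7) becomes

$$h(Q_0,Q_2)\ge h(Q_0,Q_1)+h(Q_1,Q_2). \tag{8}$$

**Lemma 3.** *A block $\{a,\dots,b\}$ produces finitely many matrices $V_{t,j}\succeq0$, of total mass at most one. For each $t$ in the block,*

$$h(V_{t,j},P_a)\le12\quad(j\ge1),\qquad\sum_{j\ge1}2^{-j}\rho(V_{t,j})\le\rho(P_t)+40.$$

*Proof.* The case $a=b$ is immediate. Otherwise, all the matrices involved act on the range of $P_b$, and we work on this subspace, where $P_b\succ0$. Write $|D|^2=H_{P_b}(D,D)$, and let

$$\mathcal B(P)=\psi(P_b)+\tfrac12\operatorname{Tr}\big[P_b^{-1/2}(P-P_b)\big]-\psi(P)\ge0$$

be the gap between $\psi$ and its tangent at $P_b$.

Put $\phi(u)=\psi(P_a+u(P_b-P_a))$. The function $\eta=-\phi''$ is nonnegative and nonincreasing on $(0,1]$, with $\eta(1)=|P_b-P_a|^2$. Moreover,

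$$h(P_a,P_b)=\frac12\int_0^1\min(u,1-u)\,\eta(u)\,\mathrm du,\qquad\mathcal B(P_a)=\int_0^1u\,\eta(u)\,\mathrm du.$$

The function $2\min(u,1-u)-u$ has integral zero and changes sign once, from positive to negative. Its integral against $\eta$ is therefore nonnegative. Since $h(P_a,P_b)<1$, we get

$$|P_b-P_a|^2\le8h(P_a,P_b)<8,\qquad\mathcal B(P_a)\le4h(P_a,P_b)<4. \tag{9}$$

For $s<t$ in the block, $P_s-P_a$ and $P_t-P_s$ have a nonnegative inner product. Hence

$$0<|P_t-P_s|^2\le8(z_t-z_s). \tag{10}$$

In particular, $0=z_a<\dots<z_b<1$. The sequence $(t_j)$ is thus nondecreasing, starts at $t_0=a$, and equals $t$ for large $j$. This shows that the $V_{t,j}$ are positive semidefinite, that finitely many of them are distinct, and that

$$P_t=\sum_{j\ge1}2^{-j}V_{t,j}. \tag{11}$$

For fixed $j$, the matrix $V_{t,j}$ is determined by $\lfloor4^jz_t\rfloor$. The total mass is therefore at most $\sum_{j\ge1}4^j8^{-j}=1$.

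Write $V_{t,j}=P_a+D$. The numbers $z_{t_j}$ and $z_{t_{j-1}}$ lie in one interval of length $4^{1-j}$, so (10) gives $|D|^2\le32$. By (7),

$$\psi(P_a+D)-\psi(P_a)\ge\psi(P_b+D)-\psi(P_b).$$

Combining this with (9), Taylor's formula and the monotonicity of $H$, we find

$$\mathcal B(V_{t,j})\le\mathcal B(P_a)+\mathcal B(P_b+D)\le4+\tfrac12|D|^2\le20.$$

As $\mathcal B+\psi$ is affine and $\mathcal B\ge0$, we have $h(V_{t,j},P_a)\le\frac12\mathcal B(V_{t,j})+\frac12\mathcal B(P_a)\le12$. Finally, $\rho-2\mathcal B$ is affine, so (11) gives

$$\sum_j2^{-j}\rho(V_{t,j})-\rho(P_t)=2\sum_j2^{-j}\mathcal B(V_{t,j})-2\mathcal B(P_t)\le40.\qquad∎$$

**Lemma 4.** *For the dictionary of Figure 1 and every $U\succeq0$,*

$$\sum_i\pi_i\,e^{-h(V_i,U)/40}\le833\,w.$$

*Proof.* Consider one chain, and let $a_r$ be the first index of its $r$-th block. By construction and (8), $h(P_{a_r},P_{a_{r'}})\ge|r-r'|$.

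Let $e_r$ be the smallest value of $\sqrt{h(V,U)}$ over the matrices $V$ produced by block $r$, and let $r_0$ minimize $e_r$. Lemma 3 and the triangle inequality give $\sqrt{|r-r_0|}\le2\sqrt{12}+2e_r$. Hence $|r-r_0|\le96+8e_r^2$. Each block has mass at most one, so the chain contributes at most

$$\sum_{q\in\mathbb Z}e^{-(|q|-96)_+/320}\le193+640=833.\qquad∎$$

### End of the proof

Suppose first that $\Lambda$ is finite. Fix $\lambda$, and let $t$ be the position of $P_\lambda$ in its chain. Apply Lemma 2 with $V_k=V_{t,j}$, whose mass is at least $8^{-j}$, and average over $j$ with weights $2^{-j}$. Using $\sum_jj2^{-j}=2$, Lemmas 3 and 4, and (3), we obtain

$$R(\hat f,f)\le R_\lambda(f)+40+40\log(64\cdot833\,w)\le R_\lambda(f)+40(12+\log w).$$

Now let $\Lambda$ be arbitrary. For a nonempty finite $F\subset\Lambda$, let $\mathcal E_F$ be the set of estimators in $L^2(\mathcal N_n(0,\Sigma);\mathbb R^n)$ such that

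$$R(\hat f,f)\le\min_{\lambda\in F}R_\lambda(f)+40(12+\log w)\quad\text{for all }f.$$

This set is convex, and it is nonempty by the finite case. It is bounded, as one sees by taking $f=0$. It is closed by Fatou's lemma, since the laws $\mathcal N_n(f,\Sigma)$ are equivalent. Hence it is weakly compact. As $\mathcal E_F\cap\mathcal E_{F'}=\mathcal E_{F\cup F'}$, the intersection of all these sets is nonempty, and any of its elements satisfies the theorem. ∎

## B Proof of Theorems 2 and 3

We take $\sigma=1$.

### A chain that contains a hypercube

Let $N=2^m$, and let $v_1,\dots,v_N$ enumerate $\{-1,1\}^m$. For $T>0$, let $\Pi_t$ be the orthogonal projection of $\mathbb R^{1+m}$ onto the line through $g_t=(T,v_t)$. For $0<\delta<1/N$ and $q\ge0$, put

$$K=4m(1+1/\delta),\qquad q_t=q+tK/T^2,\qquad b_t=1-(N-t)\delta,$$

$$Q_t=q_t\Pi_t+b_t(I-\Pi_t).$$

**Lemma 5.** *If $q_N\le b_1$, then $0\preceq Q_1\preceq\dots\preceq Q_N\preceq I$.*

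*Proof.* The outer inequalities are clear. For the others, write

$$Q_{t+1}-Q_t=\frac K{T^2}\Pi_{t+1}+\delta(I-\Pi_{t+1})+(b_t-q_t)(\Pi_t-\Pi_{t+1}).$$

The sine $s$ of the angle between $g_t$ and $g_{t+1}$ is at most $2\sqrt m/T$. For a vector $y$, put $\alpha=\|\Pi_{t+1}y\|$ and $\gamma=\|y-\Pi_{t+1}y\|$. Then

$$y^\top(\Pi_t-\Pi_{t+1})y\ge-s^2\alpha^2-2s\alpha\gamma\ge-s^2(1+1/\delta)\alpha^2-\delta\gamma^2\ge-\frac K{T^2}\alpha^2-\delta\gamma^2.$$

Since $0\le b_t-q_t\le1$, the claim follows. ∎

We also need the Bayes risk $\mu$ for estimating a uniform random sign in standard Gaussian noise. The observation has density $e^{-1/2}\cosh y$ with respect to $\mathcal N(0,1)$, and the posterior variance is $\cosh^{-2}y$. Since $\cosh y\le e^{y^2/2}$,

$$\mu=e^{-1/2}\int\frac{\mathcal N(0,1)(\mathrm dy)}{\cosh y}\ge(2e)^{-1/2}>0.42. \tag{12}$$

### Proof of Theorem 2

Take $m=\min\{n-1,\lfloor\log_2M\rfloor\}$, $q=0$ and $A_t=I-Q_t^{1/p}$. If $n>m+1$, extend the matrices and signals by zeros. By Lemma 5, the family is $p$-ordered for large $T$.

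Draw $f=(T+\zeta,v_s)$, where $s$ is uniform on $\{1,\dots,N\}$ and $\zeta\sim\mathcal N(0,\nu)$ is independent of $s$. The coordinates of $f$ are independent, so the average risk of any estimator is at least $\nu/(1+\nu)+m\mu$.

We compare this with the smoother $A_s$. Its variance is at most $1+m(1-b_1^{1/p})^2$, and its bias satisfies

$$\|Q_s^{1/p}f\|\le q_s^{1/p}\sqrt{T^2+m}+|\zeta|\big(q_s^{1/p}+\sqrt m/T\big).$$

For fixed $\delta$ and $\nu$, we have $q_s^{1/p}=O(T^{-2/p})$. Because $p<2$, the right-hand side tends to zero in mean square as $T\to\infty$. The price of any estimator is therefore at least

$$m\mu-\frac1{1+\nu}-m\big(1-b_1^{1/p}\big)^2-o(1),$$

where the last term does not depend on the estimator. Choose $\nu$ large, $\delta$ small, and then $T$ large. By (12), the bound exceeds $0.4\,m$. ∎

### Proof of Theorem 3

At $p=2$ the squared bias grows along the chain of Lemma 5. We add a second block of coordinates whose variance decreases at the same rate. Take

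$$m=\lfloor\tfrac17\log_2n\rfloor,\qquad\delta=N^{-2},\qquad q=1/T,\qquad n'=n-m-1.$$

Then $\varepsilon_n=NK/\sqrt{n'}$ tends to zero. For $n$ large, and then $T$ large, define

$$a_t=\Big(\frac14-\frac{tK}{n'}\Big)^{1/2},\qquad A_t=\big(I-Q_t^{1/2}\big)\oplus a_tI_{n'}.$$

These matrices are symmetric, lie between $0$ and $I$, and are 2-ordered by Lemma 5.

Consider the signal $f=(T,v_s,0)$, and split $\xi=(\xi_0,\xi',\xi'')$ accordingly. For a probability vector $\theta$, let $\bar t$, $\bar v$ and $\bar a$ be the $\theta$-averages of $t$, $v_t$ and $a_t$. We compute the loss of $\sum_t\theta_tA_tY$ on the three groups of coordinates.

Put $\Gamma=1+\|\xi\|$. The terms $O_n(\cdot)$ refer to $T\to\infty$, with constants depending only on $n$. We use

$$\Pi_tg_s=g_t+O_n(1/T),\qquad\Pi_t=\operatorname{diag}(1,0,\dots,0)+O_n(1/T),\qquad T\sqrt{q_t}=\sqrt{T+tK}.$$

*The first coordinate.* Let $\chi=-\sqrt T+(1-T^{-1/2})\xi_0$. The error of $A_tY$ in this coordinate is

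$$-T\sqrt{q_t}+(1-\sqrt{q_t})\xi_0+O_n(\Gamma/T)=\chi-\frac{tK}{2\sqrt T}+O_n(\Gamma/T).$$

Averaging over $t$ and squaring gives $\chi^2+\bar tK+O_n(\Gamma^2/\sqrt T)$.

*The next $m$ coordinates.* The error of $A_tY$ is

$$v_t-v_s+\big(1-\sqrt{b_t}\big)(\xi'+v_s-v_t)+O_n(\Gamma/\sqrt T),$$

and $0\le1-\sqrt{b_t}\le1/N$. These coordinates contribute

$$\|\bar v-v_s\|^2+O\big((m+\|\xi'\|^2)/N\big)+O_n(\Gamma^2/\sqrt T),$$

where the middle term has an absolute constant.

*The last $n'$ coordinates.* They contribute $\bar a^2\|\xi''\|^2$. We have $\bar a^2=\frac14-\bar tK/n'-\operatorname{Var}_\theta(a_t)$, and $|a_t-\frac12|\le2NK/n'$. The contribution therefore differs from $\frac14\|\xi''\|^2-\bar tK$ by at most

$$NK\,\Big|\frac{\|\xi''\|^2}{n'}-1\Big|+4\varepsilon_n^2\,\frac{\|\xi''\|^2}{n'}.$$

This bound has mean at most $\sqrt2\,\varepsilon_n+4\varepsilon_n^2$.

In the sum of the three contributions, the terms $\pm\bar tK$ cancel. Choosing $T=T_n$ large enough, we obtain

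$$\Big\|\sum_t\theta_tA_tY-f\Big\|^2=\chi^2+\tfrac14\|\xi''\|^2+\|\bar v-v_s\|^2+r(\theta,s,\xi),$$

where $\mathbb E\sup_{\theta,s}|r(\theta,s,\xi)|\to0$ as $n\to\infty$.

Apply this identity once to the data-driven weights $\theta(Y)$ and once to the point mass at $s$, and subtract. For any convex aggregate $\hat f$,

$$R(\hat f,f)-R_s(f)\ge\mathbb E\Big\|\sum_t\theta_t(Y)v_t-v_s\Big\|^2-o(1),$$

uniformly in $s$ and in the choice of weights. Averaged over uniform $s$, the right-hand side is at least $m\mu-o(1)$. By (12), $\mu/(7\log2)>1/12$, which completes the proof. ∎
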